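# Ordering complex shifts in the inexact low-rank ADI iteration for Sylvester equations

Claude

*Autonomous unpublished manuscript*

## Abstract

With exact inner solves, the outcome of $K$ steps of the low-rank ADI iteration for a Sylvester equation does not depend on how the two lists of shifts are ordered. With inexact solves, a bad order amplifies the inner errors exponentially. We ask whether a good order always exists.

Let the shifts be arbitrary complex numbers of modulus at most $\varrho$, let $0<h\le\varrho$, and put $N=K\varrho/h$. We show that they can be ordered, without reference to the coefficient matrices, so that every run of consecutive ADI factors is bounded by $N^{O(\log\log\log N)}$ times the corresponding power of the full product, maximized within distance $h$. A power of $N$ is unavoidable. If the full product is contractive on the $h$-neighbourhoods of spectral sets of the coefficients, the relative inner tolerances may then be relaxed geometrically. No single step has to be contractive. The main proof shows existence only, and a randomized polynomial-time variant gives a weaker factor.

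## 1 Introduction

Our subject is the Sylvester equation
$$AX+XB=-fg^*,\tag{1}$$
where $A,B$ are large square matrices and $f,g$ have few columns. Applications and solvers are surveyed in [20]. The low-rank ADI iteration [6] uses shifts $\alpha_1,\dots,\alpha_K$ and $\beta_1,\dots,\beta_K$ and solves two shifted linear systems per step.

Kürschner [11], extending [12], derived dynamic tolerances for these inner systems. His practical criteria assume that the two scalar Cayley factors of every step have modulus below one on the respective fields of values. Good shifts, however, only make the product of all factors small. That product is unchanged when the two lists are permuted independently, while partial products may change by many orders of magnitude. We therefore ask: *can every set of shifts be ordered so that the inexact iteration behaves as if each step converged at the mean rate?*

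Stable orders are classical for Chebyshev parameters [13]. Leja-type rules [2, 17] are the usual remedy in general, but on a prescribed list they can fail exponentially (Section 4). Sensitivity of the Lyapunov ADI iteration to the order is reported in [19]. In function theory, Azarin [1] and Yulmukhametov [22] split an entire function into a fixed number of factors of proportional growth. Here all $K$ splittings are needed at once, and they must be nested.

We answer the question for arbitrary zeros and poles in the plane, with one order serving all spectral sets. The main difficulty is two-dimensional. Each scale contributes to the far field at every larger scale, so local ordering errors must be made to cancel while each of them stays bounded.

Section 2 identifies the products that govern the inner errors. Section 3 constructs the order and derives inner tolerances. Section 4 gives examples, and Section 5 concludes.

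### 1.1 Notation

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_E$ for the supremum norm on $E\subset\mathbb C$, and $E_h$ for the closed $h$-neighbourhood of $E$. The letter $C$ denotes absolute constants, not always the same. For random variables we use the norm $\|Y\|_\psi=\inf\{s>0:\mathbb E e^{|Y|/s}\le2\}$. For an ordered list $x_1,\dots,x_n$ and a function $u$, put
$$D_k(u)=\sum_{i\le k}u(x_i)-\frac kn\sum_{i\le n}u(x_i).$$
Throughout, $|\alpha_i|,|\beta_i|\le\varrho$, $0<h\le\varrho$, and $L=\max\{16,\log(K\varrho/h)\}$.

## 2 The inexact low-rank ADI iteration

### 2.1 Review of basic properties

Let $w_0=f$, $t_0=g$ and $\gamma_k=-(\alpha_k+\beta_k)$. With inner residuals $r_k^A,r_k^B$, the iteration is
$$\begin{aligned}(A+\beta_kI)z_k&=w_{k-1}-r_k^A,& w_k&=w_{k-1}+\gamma_kz_k,\\ (B+\alpha_kI)^*y_k&=t_{k-1}-r_k^B,& t_k&=t_{k-1}+\overline{\gamma_k}y_k.\end{aligned}$$
The residual of $X_K=\sum_k\gamma_kz_ky_k^*$ is [11, Theorem 2]
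$$\mathcal R_K=AX_K+X_KB+fg^*=w_Kt_K^*-\sum_{k\le K}\gamma_k\big(r_k^Ay_k^*+z_k(r_k^B)^*\big).\tag{2}$$
For $0\le j\le k\le K$ define
$$\Phi_{j,k}(\zeta)=\prod_{i=j+1}^k\frac{\zeta-\alpha_i}{\zeta+\beta_i},\qquad \mathcal A_{j,k}=\Phi_{j,k}(A),\qquad \mathcal B_{j,k}=(1/\Phi_{j,k})(-B).$$
Abbreviate $\Phi=\Phi_{0,K}$, $\mathcal A_k=\mathcal A_{k-1,k}$ and $\mathcal B_k=\mathcal B_{k-1,k}$. Then
$$w_k=\mathcal A_kw_{k-1}+(I-\mathcal A_k)r_k^A,\qquad t_k^*=t_{k-1}^*\mathcal B_k+(r_k^B)^*(I-\mathcal B_k).\tag{3}$$
Exact solves give $\mathcal R_K^{\rm ex}=\mathcal A_{0,K}fg^*\mathcal B_{0,K}$ in every order.

### 2.2 Propagation of the inner errors

As in [11], put $c_k=1+\max\{\|\mathcal A_k\|,\|\mathcal B_k\|\}$ and
$$\eta_k=\|r_k^A\|\|t_{k-1}\|+\|r_k^B\|\|w_{k-1}\|+2\|r_k^A\|\|r_k^B\|.$$

**Lemma 1.** $\displaystyle\|\mathcal R_K-\mathcal R_K^{\rm ex}\|\le\sum_{k\le K}\big(c_k+c_k^2\|\mathcal A_{k,K}\|\|\mathcal B_{k,K}\|\big)\eta_k.$

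*Proof.* We have $\gamma_kz_k=(\mathcal A_k-I)(w_{k-1}-r_k^A)$, and likewise for $y_k$. So the $k$th summand in (2) has norm at most $c_k\eta_k$. By (3), $\mathcal E_k=w_kt_k^*-\mathcal A_kw_{k-1}t_{k-1}^*\mathcal B_k$ has norm at most $c_k^2\eta_k$. Finally, $w_Kt_K^*-\mathcal R_K^{\rm ex}=\sum_k\mathcal A_{k,K}\mathcal E_k\mathcal B_{k,K}$. ∎

Thus the trailing products amplify $\eta_k$, and the leading products determine how large $\eta_k$ is at a given relative tolerance.

## 3 A stable order for arbitrary shifts

### 3.1 Balanced rounding

Consider a real matrix $(a_{\nu R})$ with countably many rows $\nu$ and finitely many columns $R$. Let $m_\nu\ge1$ bound the number of nonzero entries in row $\nu$. We call the matrix *light* if
$$\sum_\nu|a_{\nu R}|\log^2(2m_\nu)\le1\quad\text{for every }R.$$

The next proof applies Banaszczyk's transform of convex bodies [3, 4] to epigraphs. It obtains random signs by duality, as in [10]. Densities on a cube also replace the Gaussian measure in [9].

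**Lemma 2.** *Let a light matrix, between one and eight linear orders of its columns, and a sequence of columns $R_1,\dots,R_T$ be given. There are random signs $\sigma_t$ such that every partial sum $S=S(k)=\sum_{t\le k}\sigma_te_{R_t}$ satisfies $\|S\|_\infty\le8$ and*
$$\Big\|\sum_{R\in I}a_{\nu R}S_R\Big\|_\psi\le C$$
*for every row $\nu$ and every initial segment $I$ of one of the orders.*

*Proof.* **A reference measure.** For each row and each order, number the support of the row in that order and form its dyadic blocks. A column lies in at most $C\log(2m_\nu)$ blocks. An initial segment of the support is a disjoint union of at most that many blocks. To each block $I$ attach the linear form
$$y(x)=\kappa\log(2m_\nu)\sum_{R\in I}a_{\nu R}x_R,$$
and let $V$ be the sum of all $|y|$. For a small absolute constant $\kappa>0$, the function $V$ is $\frac1{32}$-Lipschitz in each coordinate.

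Let $\pi$ be the probability measure with density proportional to $e^{-V}$ on the cube $\|x\|_\infty\le8$. Its conditional density on any axis-parallel line through the cube is at most $e^{1/2}/16<1/8$.

Marginals of log-concave functions are log-concave [16]. Hence each nonzero form $y$ has a density $e^{-|s|}p(s)$ with $p$ even and nonincreasing in $|s|$. Comparison with the density $e^{-|s|}/2$ gives $\int e^{|y|/2}d\pi\le2$. It therefore suffices to achieve
$$\mathbb EF(S(k))\le\int F\,d\pi\quad\text{for all }k\text{ and all finite convex }F,\tag{4}$$
since we can take $F=e^{|y|/2}$ or the distance to the cube.

**One step.** For a convex $F$ and a coordinate vector $e$, let
$$F^\sharp(x)=\min_{|s|\le2}\max\{F(x+(s-1)e),\,F(x+(s+1)e)\}.$$
This function is convex. Since $[s-1,s+1]$ contains $1$ or $-1$, we have $F^\sharp(x)\ge\min_\pm F(x\pm e)$.

We claim that $\int F^\sharp d\pi\le\int F\,d\pi$, and check this on each line parallel to $e$. If $F$ is monotone on the line, then $F^\sharp\le F$ there. Otherwise there is $c$ with $F(c-1)=F(c+1)$. Let $d\ge0$ be this value minus the minimum of $F$ on the line. Then $F^\sharp-F\le d$ for $|x-c|\le1$, and $F^\sharp\le F$ for $1\le|x-c|\le2$. For $x\ge c+2$, convexity gives
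$$F^\sharp(x)\le F(x-1)\le F(x)-d/2,$$
and symmetrically for $x\le c-2$. The conditional mean of $F^\sharp-F$ is thus at most $\frac28d-\frac12\cdot\frac d2=0$.

**All steps.** For any convex $F_0,\dots,F_T$ there are signs with
$$\sum_k\Big(F_k(S(k))-\int F_k\,d\pi\Big)\le0.\tag{5}$$
For $T=0$ this is Jensen's inequality, as $\pi$ is even. In general, apply induction with $F_{T-1}+F_T^\sharp$ in place of $F_{T-1}$, and then choose the better last sign.

View the left side of (5) as a vector indexed by the sign sequences. As the $F_k$ vary, these vectors form a convex cone that misses the open positive orthant. A separating hyperplane gives a probability distribution on the sign sequences that satisfies (4). ∎

To obtain a permutation of the shifts, the rounding errors must also return to zero at the end.

**Lemma 3.** *Let $(a_{\nu R})$ be light and let $T_R\subset\{1,\dots,K\}$ be disjoint sets. Let $y_t\in[0,1]$ have an integer sum on each $T_R$. There are random $\xi_t\in\{0,1\}$ with the same sums such that $\epsilon_R(k)=\sum_{t\in T_R,\,t\le k}(\xi_t-y_t)$ satisfies*
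$$|\epsilon_R(k)|\le C,\qquad\Big\|\sum_Ra_{\nu R}\epsilon_R(k)\Big\|_\psi\le C\qquad\text{for all }R,\nu,k.\tag{6}$$

*Proof.* Call a random vector *good* if its partial sums along the sets $T_R$ obey (6). Call a set $U\subset\bigcup T_R$ *even* if every $|U\cap T_R|$ is even.

**(a) Reduction to signs.** It suffices to find, for every even $U$, good signs on $U$ with sum zero on each $T_R$. This is the digit rounding of [14]. First move $y$ by at most $1$ in $\ell^1$ to a dyadic rational vector with entries in $[0,1]$ and the same sums. If all entries are multiples of $2^{-b}$, where $b\ge1$, the odd multiples form an even set. Adding $2^{-b}$ times its signs removes the last digit. Repeat, and use the triangle inequality with $\sum_b2^{-b}\le1$.

**(b) The case $|T_R|\le8$.** Split each $U\cap T_R$ into pairs $p=\{t_p<t_p'\}$, which receive the signs $\sigma_p$ and $-\sigma_p$. At time $k$, row $\nu$ equals
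$$\sum_{t_p\le k}a_{\nu R(p)}\sigma_p-\sum_{t_p'\le k}a_{\nu R(p)}\sigma_p.$$
The matrix $(a_{\nu R(p)}/9)$, whose columns are the pairs, is light. Apply Lemma 2 with each column used once and with the orders given by $t_p$ and $t_p'$. By (a), this proves the lemma when all $|T_R|\le8$.

**(c) The general case.** Let $U$ be even. Reserve the last eight elements of each $U\cap T_R$, or all elements if there are fewer. Sign the others, in increasing order, by Lemma 2. For $l=1,\dots,8$, let the $l$th order sort the columns by their $l$th reserved element $t_{R,l}$. Columns with fewer than eight reserved elements are placed arbitrarily.

The final sums $s_R$ are even and lie in $[-8,8]$. Give each reserved element the value $-s_R/8$. The resulting vector has sum zero on each $T_R$. If $S_R(k)$ sums the signs up to time $k$, its partial sums are
$$S_R(k)-\frac18\sum_{l=1}^8s_R\,\mathbf 1[t_{R,l}\le k].$$
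It is therefore good by Lemma 2.

The numbers $(1-s_R/8)/2$ have an integer sum over the reserved elements of $T_R$. Conditionally on the signs already chosen, round them by (b) and use $2\xi_t-1$ as the remaining signs. Now apply (a). ∎

### 3.2 Splitting trees

Partition a finite multiset recursively until every part consists of equal items. The root holds all positions, and a node $R$ passes $|Y|$ of its positions to each child $Y$. This defines an order. Empty parts are ignored.

Let $N_R(k)$ count the positions up to $k$ held by $R$, and let $\langle u\rangle_R$ be the mean of $u$ on $R$. Telescoping gives
$$D_k(u)=\sum_RD_k^R(u),\qquad D_k^R(u)=\sum_{Y\text{ child of }R}\Big(N_Y(k)-\frac{|Y|}{|R|}N_R(k)\Big)\langle u\rangle_Y.\tag{7}$$
The term $D_k^R(u)$ vanishes if $u$ is constant on $R$. For a binary node with children $R',R''$ it equals $\epsilon_R(k)(\langle u\rangle_{R'}-\langle u\rangle_{R''})$, where $\epsilon_R=N_{R'}-|R'|N_R/|R|$. If $u$ vanishes outside a node $Q$, telescoping from $Q$ downwards gives
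$$D_k(u)=\langle u\rangle_QD_k(\mathbf 1_Q)+\sum_{R\subseteq Q}D_k^R(u).\tag{8}$$

We shall use the following observation twice.

(★) Let a binary tree of depth $d$ split a list of parts into consecutive sublists, with all $|\epsilon_R|\le C$. If the means of $u$ on the parts are nondecreasing and lie in $[0,j]$, this tree contributes at most $Cdj$ to (7).

Indeed, the means form a combination of indicators of final segments with total weight at most $j$. Each indicator is nonconstant on at most one node per depth.

**Lemma 4.** *Let $J\ge16$ and $q=\log\log J$. Every finite multiset of integers from $[1,J]$ has an order with*
$$|D_k(\mathbf 1_{\{c\}})|\le Cq,\qquad|D_k(\min\{\cdot,j\})|\le Cqj\qquad\text{for all }k,c\text{ and }j\ge1.$$

*Proof.* We first obtain the bounds $C$ and $Cm$ for items from an interval of $m$ integers. In one *round*, halve each interval that contains more than one integer. Then separate a median of the items in each half from the integers on either side. A round takes at most three binary levels. Each resulting interval is a single integer, or has at most half the length and half the items of its predecessor.

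We will have $|\epsilon_R|<1$ at every node. A node whose child $Y$ contains $c$ then contributes at most $\langle\mathbf 1_{\{c\}}\rangle_Y$ to $D_k(\mathbf 1_{\{c\}})$. These terms decrease geometrically over the rounds towards the root, which gives the first bound.

Consider the internal nodes at depth $d$ and put $\delta=2^{-d/9}$. Their lengths are at most $2m\delta^3$. Let $v_R$ be the distance between the mean items of the two children. It is at most the length of $R$, so $\sum_Rv_R\le m$.

Cut the original interval into $\lceil1/\delta\rceil$ blocks of length at most $\delta m$. Put two nodes in the same class if they begin in the same block and their $v_R$ lie in the same interval $[(1+\delta)^s,(1+\delta)^{s+1})$.

The initial segments of the position sets of the nodes form a laminar family, and so do those of the classes. The incidence matrix of a union of two laminar families is totally unimodular [18, Theorem 41.11]. Give each position of $R$ the value $|R'|/|R|$, with $R'$ the left child. These values can therefore be rounded to $0$ or $1$ so that, for all $k$,
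$$|\epsilon_R(k)|<1,\qquad\Big|\sum_{R\text{ in a class}}\epsilon_R(k)\Big|<1.$$
In particular, each child receives the correct number of positions.

Take $u=\min\{\cdot,j\}$. Nodes to the left of $j$ contribute $-\epsilon_Rv_R$, and nodes to its right contribute nothing. The blocks whose nodes all lie to the left contribute at most
$$\lceil1/\delta\rceil\sum_{(1+\delta)^s\le2m\delta^3}(1+\delta)^s+\delta\sum_Rv_R\le Cm\delta.$$
At most one further block contributes, and its nodes have total length at most $3m\delta$. Summing over $d$ gives $Cm$.

For the lemma itself, separate the groups $[2^s,2^{s+1})$ by a balanced binary tree of depth at most $Cq$, with $|\epsilon_R|<1$. Order each group as above. The first assertion follows from (7). For the second, (★) bounds the upper tree by $Cqj$, and the groups contribute at most $\sum_{2^s\le j}C2^s\le Cj$. ∎

### 3.3 Ordering points in the plane

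The construction combines these lemmas with heavy paths [21] in a quadtree and with multipole expansions [8].

**Theorem 5.** *Any $K$ complex numbers of modulus at most $\varrho$, repetitions allowed, have an order such that*
$$\big|D_k\big(\log\max\{|\zeta-\cdot|,h\}\big)\big|\le CL\log\log L\qquad\text{for all }\zeta\in\mathbb C,\ 0\le k\le K.$$

*Proof.* **Step 1: discretization.** Since $D_k$ annihilates constants, we may divide all lengths by $4\varrho$ and translate the points into $[0,1)^2$. With the rescaled $h$, put
$$J=\max\{16,\lceil\log_2(K^2/h)\rceil\}\le CL,\qquad q=\log\log J,\qquad\delta=2^{-J}.$$
Move each point $x$ to the centre $\hat x$ of its dyadic square of side $\delta$. We will order the moved points so that
$$|D_k(\log|\zeta-\cdot|)|\le CqJ\qquad\text{for all }\zeta\in\delta\mathbb Z^2\cap[-2,3]^2.\tag{9}$$

To see that this suffices, let $\hat\xi$ be a grid point nearest to $\xi$. The distances $s=|\xi-x|$ and $\hat s=|\hat\xi-\hat x|$ satisfy $\hat s\ge\delta/\sqrt2$ and $|s-\hat s|\le\sqrt2\delta$. Hence
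$$|\log(\hat s/s)|\le\log(1+5\delta/s)\le\sqrt{5\delta/s}.$$
On a circle $|\xi-\zeta|=h$, the right side has mean at most $C\sqrt{\delta/h}\le C/K$, while $\log s$ has mean $\log\max\{|\zeta-x|,h\}$. Averaging (9) thus proves the theorem for $\zeta\in[-1,2]^2$. Outside this square, the expression in the theorem is harmonic in $\zeta$ and vanishes at infinity, so the maximum principle applies.

**Step 2: the tree.** From now on, squares are dyadic subsquares of $[0,1)^2$ with side $\ell\ge\delta$. We identify them with the points they contain.

Starting from the unit square, treat a nonempty square $Q$ as follows. Its *chain* $Q=Q^0\supset\dots\supset Q^m$ consists of the subsquares holding more than half of its points. Its *rings* are $Y_c=Q^c\setminus Q^{c+1}$ for $c<m$, and $Y_m=Q^m$. Put $m_0=\lceil\log_2J\rceil$.

1. If $m\le m_0$, separate $Y_0,\dots,Y_m$ by a balanced binary tree. Otherwise separate $Y_0,\dots,Y_{m_0-1},Q^{m_0}$ in this way. The depth is at most $Cq$.
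2. If $m>m_0$, split $Q^{m_0}$ directly into $Y_{m_0},\dots,Y_m$. Call this a *long node*.
3. If $Q^m$ has side $\delta$, it is a leaf. Every other ring $Y_c$ consists of at most four children of $Q^c$. Separate them by at most two binary levels and treat them recursively. Each of these *successors* holds at most half the points of $Q$.

Every nonempty square lies on exactly one chain. To a node $R$ created here attach the square $Q_R=Q^c$, where $c$ is the first ring index in its range. Each square is attached to at most $Cq$ nodes. Number them so that parents precede children.

A *batch* consists of the nodes that have the same number and squares of the same side. There are at most $CqJ$ batches, and the squares within a batch are distinct. We process the batches by decreasing side and then by increasing number.

**Step 3: the random order.** At a long node, order the ring labels $1,\dots,m-m_0+1$, with their multiplicities, by Lemma 4. Then apply an independent uniform cyclic rotation. The bounds of Lemma 4 at most double. Given the earlier choices, every $D_k^R(u)$ has mean zero.

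Now consider the binary nodes of a batch with side $\ell$. For a square $P$ with side $2^i\ell$, $i\ge0$, and centre $c_P$, let $\omega_P(x)=(x-c_P)/(2^i\ell)$. For $p\ge1$ put
$$M_{P,p}(R)=\langle\omega_P^p\rangle_{R'}-\langle\omega_P^p\rangle_{R''}\quad\text{if }Q_R\subseteq P,$$
and $M_{P,p}(R)=0$ otherwise. Since $|\omega_P|\le2^{-1/2}$ on $P$, we have $|M_{P,p}(R)|\le2p\,2^{-p/2}2^{-i}$. At most $4^i$ of these entries are nonzero.

Consequently, the real and imaginary parts of the rows $2^{i/2}M_{P,p}$ form a light matrix after division by an absolute constant. Split the nodes by Lemma 3, with $T_R$ the positions of $R$ and $y_t=|R'|/|R|$. Given the earlier choices,
$$|\epsilon_R(k)|\le C,\qquad\Big\|\sum_R\epsilon_R(k)M_{P,p}(R)\Big\|_\psi\le C2^{-i/2}.\tag{10}$$

**Step 4: the near field.** Fix $k$ and a grid point $\zeta$ as in (9), and let $u=\log|\zeta-\cdot|$. A square is *near* if its distance from $\zeta$ is at most its side, and *far* otherwise. A node is near or far according to its square. There are at most $16$ near squares of each size, and ancestors of near squares are near.

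Let $n(x)$ count the near squares containing $x$. A square containing $x$ is near if its side is at least $|\zeta-x|$, and far if its side is below $|\zeta-x|/3$. Since $\delta/2\le|\zeta-x|\le5$ at our points, the function $\varphi=u+n\log2$ satisfies $|\varphi|\le C$ there. On a far square $P$ the function $n$ is constant, so
$$\operatorname{osc}_P\varphi\le\sqrt2\,\ell(P)/\operatorname{dist}(\zeta,P).\tag{11}$$

We first bound $D_k(n)$. If $Q'$ is a successor of $Q$, then (8), (10) and Lemma 4 give
$$|D_k(\mathbf 1_{Q'})|\le\tfrac12|D_k(\mathbf 1_Q)|+Cq.$$
Hence $|D_k(\mathbf 1_Q)|\le Cq$ for the first square of every chain.

Suppose that exactly $Q^0,\dots,Q^{j-1}$ are near on a chain. The sum of their indicators equals $\min\{c+1,j\}$ on $Y_c$. Apply (8) to this sum. The first term is at most $Cqj$. The binary nodes contribute at most $Cqj$ by (★), and the long node does so by Lemma 4. Summing over the chains yields $|D_k(n)|\le CqJ$.

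Next we expand $D_k(\varphi)$ by (7). There are at most $CqJ$ near binary nodes, and each contributes at most $C$. At a long node, subtracting the value of $\varphi$ at a point of $Q^m$ gives
$$|D_k^R(\varphi)|\le Cq\sum_{c=m_0}^m\operatorname{osc}_{Q^c}\varphi.\tag{12}$$
The bounds (11) decrease geometrically along the far part of a chain. So a near long node contributes at most $Cq$ times the number of near squares on its chain. All near nodes together contribute at most $CqJ$.

**Step 5: the far field.** At a far node, $D_k^R(\varphi)=D_k^R(u)$. Each far square lies in a unique maximal far square $P$, and there are at most $64$ maximal ones of each size. On such a square,
$$u=\log|\zeta-c_P|-\operatorname{Re}\sum_{p\ge1}\frac1p\Big(\frac{\ell(P)}{\zeta-c_P}\Big)^p\omega_P^p,\qquad\frac{\ell(P)}{|\zeta-c_P|}\le\frac23.$$
Let $W_b$ be the contribution of the far binary nodes of batch $b$. By (10), given the earlier choices,
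$$\|W_b\|_\psi\le C\sum_{i\ge0}\sum_{p\ge1}2^{-i/2}(2/3)^p\le C.$$
Successive conditioning gives $\mathbb E\exp(\sum_b|W_b|/C)\le2^{CqJ}$. By Markov's inequality, $\sum_b|W_b|\le CqJ$, with a larger constant, except with probability $e^{-5J}$.

The terms of the far long nodes are martingale differences. By (11) and (12), they are bounded by $Cq\lambda_R$, where $\lambda_R=\ell(Q_R)/\operatorname{dist}(\zeta,Q_R)<1$. For the far squares of any one size,
$$\sum_P\big(\ell(P)/\operatorname{dist}(\zeta,P)\big)^2\le CJ.\tag{13}$$
The chains of the long nodes of one size begin at distinct squares, which are $2^{m_0}\ge J$ times larger. At most $16$ of these squares are near. Hence the far long nodes of that size satisfy $\sum\lambda_R^2\le16+CJ/J^2$.

Over all sizes, the squared bounds therefore sum to at most $Cq^2J$. By Azuma's inequality, the far long nodes contribute at most $CqJ$ except with probability $e^{-5J}$.

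There are at most $72\cdot8^J$ pairs $(k,\zeta)$. Since $D_k(u)=D_k(\varphi)-D_k(n)\log2$, the estimate (9) holds for all of them with probability above $1/2$. ∎

**Theorem 6 (stable order).** *Let $G=\exp(CL\log\log L)$ with a sufficiently large absolute constant $C$. The lists $(\alpha_i)$ and $(\beta_i)$ can be permuted so that, for all $\zeta\in\mathbb C$ and $0\le j<k\le K$,*
$$|\Phi_{j,k}(\zeta)|\le G\max_{|\xi-\zeta|\le h}|\Phi(\xi)|^{(k-j)/K}\tag{14}$$
*whenever this disc contains no $-\beta_i$. The same inequality holds for $1/\Phi_{j,k}$ and $1/\Phi$ whenever the disc contains no $\alpha_i$.*

*Proof.* Order the $\alpha_i$ and the $-\beta_i$ separately by Theorem 5. On the circle $|\xi-\zeta|=h$, the means of $\log|\Phi_{j,k}|$ and $\frac{k-j}K\log|\Phi|$ differ by four of the quantities bounded there. Now apply the sub-mean value inequality to $\log|\Phi_{j,k}|$ or to its negative. ∎

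**Discussion.** The exponent of $G$ is optimal up to the factor $\log\log L$. Take the $K$th roots of unity as the $\alpha_i$, all $\beta_i=-3$, and $h=1/K$. Then (14) implies $\prod_{i\le k}|\zeta-\alpha_i|\le8G$ for $|\zeta|=1$ and all $k\le K$. Beck [5] proved that, for any sequence on the unit circle and large $K$, the maximum of these products exceeds $K^c$ with an absolute $c>0$.

### 3.4 Inner tolerances for the ordered shifts

Let $E,F$ be nonempty compact sets and let $\chi\ge1$. Assume that
$$\|p(A)\|\le\chi\|p\|_E,\qquad\|p(-B)\|\le\chi\|p\|_F\tag{15}$$
for all rational $p$ without poles in the respective set.

**Theorem 7.** *Order the shifts by Theorem 6 and assume (15). Suppose that $E_h$ contains no $-\beta_i$, that $F_h$ contains no $\alpha_i$, and that $a,b>0$ satisfy*
$$\|\Phi\|_{E_h}\le a^K,\qquad\|1/\Phi\|_{F_h}\le b^K,\qquad\rho:=ab\le1.$$
*Put $H=\chi G$. For arbitrary inner residuals,*
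$$\|\mathcal R_K-\mathcal R_K^{\rm ex}\|\le6H^4\sum_k\eta_k.\tag{16}$$
*If $\|r_k^A\|\le\theta_k\|w_{k-1}\|$ and $\|r_k^B\|\le\theta_k\|t_{k-1}\|$ with*
$$\theta_k=\tau\rho^{K-k+1},\qquad\tau=\frac1{96KH^6},$$
*then $\|\mathcal R_K\|\le\|\mathcal R_K^{\rm ex}\|+\rho^K\|f\|\|g\|\le(\chi^2+1)\rho^K\|f\|\|g\|$.*

*Proof.* Theorem 6 gives $\|\mathcal A_{j,k}\|\le Ha^{k-j}$ and $\|\mathcal B_{j,k}\|\le Hb^{k-j}$. A single factor on $E$, or its reciprocal on $F$, has modulus at most $1+2\varrho/h\le G$. Thus $c_k\le2H$, and Lemma 1 gives (16).

For $\zeta\in E$, the mean of $\log|\Phi|$ on the circle of radius $h$ about $\zeta$ equals
$$\sum_i\log\frac{\max\{|\zeta-\alpha_i|,h\}}{|\zeta+\beta_i|}\ge-K\log(1+2\varrho/h).$$
Hence $a\ge1/H$, and likewise $b\ge1/H$.

By (3), $w_k=\mathcal A_{0,k}f+\sum_{j\le k}\mathcal A_{j,k}(I-\mathcal A_j)r_j^A$. Induction now gives
$$\|w_k\|\le Ha^k\|f\|\,(1+4KH^3\tau)\le2Ha^k\|f\|,$$
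and in the same way $\|t_k\|\le2Hb^k\|g\|$. Therefore
$$\eta_k\le4\theta_k\|w_{k-1}\|\|t_{k-1}\|\le16\tau H^2\rho^K\|f\|\|g\|.$$
Insert this into (16). ∎

**Consequences.** With $\varepsilon=\rho^K$, the accuracy requested from each sequence of inner solves adds up to
$$\sum_k\log\frac1{\theta_k}=\frac{K+1}2\log\frac1\varepsilon+K\log\frac1\tau.$$
Suppose that $\rho<1$ is fixed and that $\chi$ and $\varrho/h$ grow at most polynomially in $K$. The sum is then $(\frac12+o(1))K\log(1/\varepsilon)$, half of what the fixed tolerance $\varepsilon$ requests.

### 3.5 Practical considerations

**Spectral sets.** For normal matrices, (15) holds with the spectra and $\chi=1$. For arbitrary matrices it holds with the fields of values and $\chi=1+\sqrt2$ [7].

Because the order works throughout the plane, pseudospectra $\Lambda_s(A)=\{\zeta:\sigma_{\min}(\zeta I-A)\le s\}$ can be used as well. Let $\|A\|\le\varrho$. The closed grid squares of side $h$ that meet $\Lambda_h(A)$ lie in $\Lambda_{3h}(A)$. Their union has a boundary of length at most $C\varrho^2/h$, on which the resolvent norm is at most $1/h$. Cauchy's formula gives (15) with $E=\Lambda_{3h}(A)$ and $\chi=C(\varrho/h)^2$, and $E_h\subset\Lambda_{4h}(A)$. The same applies to $-B$.

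**Removing the neighbourhood.** Let $0<d\le\varrho$. Suppose that every component of $E$ has diameter at least $d$, and that every $-\beta_i$ has distance at least $d$ from $E$. Then
$$\|\Phi\|_{E_h}\le9\|\Phi\|_E\qquad\text{for }h=d/(11K^3).$$
Indeed, the closed disc of radius $d/(2K)$ about $\zeta\in E$ contains a continuum $S\subset E$ through $\zeta$ with capacity at least $d/(8K)$. Pommerenke's inequality [15] states that $\|p'\|_S\le eK^2\|p\|_S/(2\operatorname{cap}S)$ for polynomials of degree at most $K$. By Taylor's formula, the numerator of $\Phi$ within distance $h$ of $\zeta$ is at most $e$ times its maximum on $S$. The modulus of the denominator varies by at most a factor $3$ on the disc. The same argument applies to $F$ and $1/\Phi$.

**Complex conjugate shifts.** Real arithmetic needs double steps in which each list supplies a conjugate pair or two real shifts [11]. If both lists are closed under conjugation, this can be arranged.

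In each list, order the shifts in the open upper half-plane by Theorem 5 and follow each by its conjugate. Order the real shifts in the same way and group them in twos. Merge the two sequences of pairs proportionally, placing any remaining real shift last. The function in Theorem 5 oscillates by at most $\log(1+2\varrho/h)$ over the shifts. Merging therefore adds only $O(L)$ to its bound, and Theorems 6 and 7 persist.

**Computing an order.** Only Lemma 2 is nonconstructive. One can instead split each binary node of Step 3 by
$$N_{R'}=\lfloor|R'|N_R/|R|+\vartheta_R\rfloor,$$
with independent uniform $\vartheta_R\in[0,1)$. Then $|\epsilon_R|<1$, and $\epsilon_R$ has conditional mean zero. By (13), the squared bounds for the far binary nodes sum to at most $CqJ^2$.

Azuma's inequality now gives Theorem 6 with $\log G\le CL^{3/2}\sqrt{\log\log L}$, with probability at least $1/2$. This construction takes time polynomial in $K$ and $L$. The cancellation in (10) is what removes the extra factor $\sqrt L$.

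## 4 Examples

The following examples are evaluated in closed form. Let $A=-\operatorname{diag}(1,40)$, $B=-40$, $g=1$ and $K=2m$. Use $m$ steps of each of two types.

| Type | $(\alpha,\beta)$ | $\mathcal A_k$ | $\mathcal B_k$ |
|---|---|---|---|
| I | $(-20,-2)$ | $\operatorname{diag}(-19/3,\ 10/21)$ | $19/30$ |
| II | $(-2,-20)$ | $\operatorname{diag}(-1/21,\ 19/30)$ | $10/21$ |

In every order, $\|\mathcal R_K^{\rm ex}\|=(19/63)^K\|f\|$. Alternating the types keeps all products $\|\mathcal A_{j,k}\|\|\mathcal B_{j,k}\|$ below $5$.

**Example 1: leading products.** Take $f=e_1$ and perform all steps of type I first. Let the only inner error be $r_m^A=\theta w_{m-1}$, with $0<\theta\le1$. By (2) and (3),
$$\|\mathcal R_K\|\ge\tfrac{11}{30}\,4^{m-1}\theta-(19/63)^K.$$
For $K=60$ and $\theta=10^{-16}$ this exceeds $10$, although the exact residual is below $10^{-31}$.

**Example 2: trailing products.** Take $f=e_2$ and perform all steps of type II first. Put $\varepsilon=(19/63)^K$. Let the only inner error $r_m^A$ be a multiple of $e_1$ with $\eta_m=\varepsilon/(8K)$. Since $c_k<8$, the criterion $c_k\eta_k\le\varepsilon/K$ of [11, Theorem 3] holds. Nevertheless,
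$$\|w_Kt_K^*\|\ge\frac{220}{441}\Big(\frac{361}{90}\Big)^m\eta_m\ge\frac{4^m}{17K}\,\varepsilon.$$
Thus the comparison with the exact iteration in [11, Theorem 4 and Corollary 5] needs the trailing factors shown in Lemma 1. Under the additional assumptions of [11, Section 3.2.1], these factors are bounded by $(1+\sqrt2)^2$. The bound on the residual gap in [11] is unaffected.

**Example 3: Leja ordering.** The rational Leja rule selects next an unused $\alpha$ maximizing $|\Phi_{0,k}(\alpha)|$ and an unused $\beta$ minimizing $|\Phi_{0,k}(-\beta)|$. It repeats no value while a new one is available.

Perturb the shifts of type I slightly so that they become distinct. The first $m+1$ steps then use all of them, together with one $\alpha$ and one $\beta$ of type II. For $f=e_1$, the residual norm after these steps is arbitrarily close to $\frac{10}{441}(361/90)^m$.

## 5 Conclusions and future research perspectives

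Arbitrary complex shifts admit an order, independent of the coefficient matrices, in which every run of ADI steps attains the mean rate of the full product on slightly enlarged spectral sets, up to a nearly polynomial factor. With this order, relaxing the inner tolerances requires contraction of the full product only.

We have not optimized the constants or tested the construction numerically. A useful next step would be an efficient algorithm that attains the bound of Theorem 6. Shifts generated during the iteration are also outside our results, since the construction needs both lists in advance.
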